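# Random Shift Tests for Spatial Regression Are Asymptotically Exact at Almost Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Random shift tests assess a spatial covariate without a model for the spatial dependence. Their asymptotic exactness is known for the sample covariance of two strongly mixing stationary fields with compactly supported covariances. We show that, for shifts drawn from a disc, a variance bound can replace both the mixing rates and the compact support. Let $V_n$ be one plus the integral of the absolute product of the two covariance functions over the lags in the window. The radii at which the test misses its level by a given amount have logarithmic length $O(\log 2V_n)$. Hence the test with a log-uniform random radius is asymptotically exact whenever $V_n=n^{o(1)}$. This holds for the sample covariance and the distance covariance, with either the variance or the torus correction. After a vanishing noise is added to break ties, exactness extends to residuals from any regression method and to nonstationary errors. Gaussian examples show that the logarithmic bound is sharp and that no positive power of $n$ can be allowed for $V_n$.

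## 1 Introduction

A basic task in spatial regression is to decide whether a covariate matters once nuisance covariates have been accounted for. Random shift tests (Lotwick and Silverman, 1982; Mrkvička et al., 2021; Dvořák and Mrkvička, 2024) do so by translating the covariate against the residuals and ranking the observed statistic among its shifted versions. These statistics are not exchangeable, so the level of the test requires proof.

The closest earlier result is due to Wi, Kim, Mrkvička, Mateu and Park (2026). They prove asymptotic exactness of the variance-corrected test for the sample covariance through a joint central limit theorem. They require two stationary fields with strong mixing rates, moments of order above two and compactly supported covariances, together with fixed shifts separated by twice the covariance range. This excludes exponential, Matérn and long-memory covariances. It also leaves out the distance covariance and fitted residuals, which are generally not the values of a stationary field.

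We take a route that needs no limit distribution for the statistic. Apart from boundary effects, the statistic is a stationary random field in the shift vector. Its value at the origin can have a nonuniform rank in a disc only if the entropy of its local empirical distribution increases near the scale of that disc. The total increase is controlled by the logarithm of the variance, so few scales can be affected.

This argument gives asymptotic exactness at almost every radius under a condition on covariances alone, provided that ties are negligible. Under the hypotheses of Wi et al. (2026), no radius that diverges more slowly than the window is exceptional. We also treat fitted residuals and show that our growth condition is sharp.

Section 2 reviews the test and its known guarantees, and Section 3 describes the choice of radius and the statistics. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

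## 2 Background

### 2.1 Random Shift Monte Carlo Tests

A response $y$ is observed at $\mathbf s_1,\dots,\mathbf s_n$ in a window $\mathcal W^n=\lambda_n\mathcal W^0\subset\mathbb R^2$. Regression on the nuisance covariates $\mathbf z=(x_1,\dots,x_d)$ gives residuals $e_i=y(\mathbf s_i)-\widehat f(\mathbf z(\mathbf s_i))$. As in the earlier theory, the covariate of interest $\Psi=x_{d+1}$ is available throughout the window. The null hypothesis is that $\Psi$ is independent of the locations and residuals.

Let $\mathbf v_0=\mathbf 0$. Following Mrkvička et al. (2021), draw $\mathbf v_1,\dots,\mathbf v_K$ uniformly from the centered disc of radius $r$, independently of each other and of the data.

Under the *variance correction*, a statistic $T(\mathbf v)$ is computed from the pairs $(e_i,\Psi(\mathbf s_i-\mathbf v))$ with $\mathbf s_i-\mathbf v\in\mathcal W^n$. It is set to zero if fewer than two pairs remain. Under the *torus correction*, the window is a rectangle, $\mathbf s_i-\mathbf v$ is wrapped around it, and all pairs are used. Write $T_k=T(\mathbf v_k)$, let $n_k$ be the number of pairs used, and let $\overline T$ be the mean of $T_0,\dots,T_K$.

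### 2.2 Known Guarantees

Mrkvička et al. (2021) show that the sample covariance has variance of order $1/n$ under nonnegative, compactly supported covariances. For time series, Harris (2020) and Yuan and Shou (2024) use stationarity of the shifted statistic to bound the size by about twice the nominal level. Harris removes this factor asymptotically when the segment length is fixed and the range of shifts grows. That argument does not apply when the statistic changes with $n$. Liang et al. (2025) study time shifts under $\beta$-mixing.

For general Monte Carlo tests, Besag and Clifford (1989) obtain exchangeability by changing the sampling scheme, so that replicates are drawn around a random hub. Barber and Ramdas (2026) keep replicates drawn around the data and prove factor-of-two and total variation bounds. The last step in our proof of Theorem 1 is a two-sided analogue of their total variation bound.

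Finding a good scale by telescoping entropies is an established idea. It underlies the entropy decrement argument of Tao (2016), and Gekhtman et al. (2026) combine it with Pinsker's inequality to study almost stationary measures.

## 3 Methods

### 3.1 Test Statistics

We treat two statistics together, through a map $\varphi$ from $\mathbb R$ to a separable Hilbert space. For pairs $(e_i,x_i)$, $i\in I$, let $M_I$ be the mean of $\varphi(e_i)\otimes\varphi(x_i)$ minus the tensor product of the means of $\varphi(e_i)$ and $\varphi(x_i)$.

- The *sample covariance* is $T=|I|M_I/(|I|-1)$, with $\varphi(x)=x$.
- The *distance covariance* of Székely et al. (2007) is $T=2\|M_I\|$, with $\varphi(x)=1(\cdot<x)-1(\cdot<0)\in L^2(\mathbb R)$. This representation follows from $\|\varphi(x)-\varphi(x')\|^2=|x-x'|$; see Lyons (2013).

The standardized statistics are, respectively,
$$
Z_k=\sqrt{n_k}\,(T_k-\overline T)+\tau\xi_k\qquad\text{and}\qquad Z_k=\sqrt{n_k}\,T_k+\tau\xi_k .
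$$
Here the $\xi_k$ are standard normal and independent of everything else, and $\tau\in[0,1]$. The usual test has $\tau=0$, and a positive $\tau$ serves only to break ties. Normalizing factors common to all $k$ do not affect ranks and are omitted.

### 3.2 Random Shift with a Random Radius

Let $R=\sum_{k=1}^K1(Z_k\ge Z_0)$. The upper-tail $p$-value is $(1+R)/(K+1)$, and the lower-tail one is $(1+K-R)/(K+1)$. We study each radius separately, and also the following rule for choosing it.

> **Algorithm 1 (random radius).**
> 1. Fit $\widehat f$ and compute the residuals.
> 2. Draw one $\gamma$ uniformly from $(0,1)$ and set $r=\lambda_n^\gamma$.
> 3. Draw $\mathbf v_1,\dots,\mathbf v_K$ from the disc of radius $r$.
> 4. Compute $Z_0,\dots,Z_K$ and report the $p$-value.

## 4 Theoretical Results

**Definition 1.** The *level error* at radius $r$ is
$$
\Delta_n(r)=\sup_{K\ge1}\ \max_{0\le j\le K}\Big|\mathbb P(R\le j)-\frac{j+1}{K+1}\Big| .
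$$
The test is *asymptotically exact at almost every radius* if $\int_0^1\Delta_n(\lambda_n^\gamma)\,d\gamma\to0$.

If $\alpha(K+1)$ is an integer, either one-sided test has size within $\Delta_n(r)$ of $\alpha$. Exactness at almost every radius therefore implies that Algorithm 1 is asymptotically exact, uniformly in such $K$ and $\alpha$. We measure sets of radii by their *logarithmic length* $\mu(E)=\int_E dr/r$. All fields are jointly measurable, and stationarity is meant in the strict sense.

### 4.1 A Finite-Sample Bound

The first result applies to any variables $Z_k$ that are close to the values of a stationary field.

**Theorem 1.** *Let $G$ be a stationary real field on $\mathbb R^2$, independent of the shifts and the noise. Let $\eta>0$, $t\in(0,1)$ and $\Lambda=\mathbb E\log(2+|G(\mathbf 0)|/\eta)<\infty$. There is a set $E\subset(0,\infty)$, depending only on $t$, $\eta$ and the law of $G$, with*
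$$
\mu(E)\le64\,\Lambda\,t^{-4}\log(40/t^2)
$$
*and the following property. Let $r\notin E$. Suppose that for every $K$ there is a random variable $c$ such that*
$$
\max_{0\le k\le K}\mathbb P\{|Z_k-c-G(\mathbf v_k)-\tau\xi_k|>\eta\}
+\mathbb P\{|G(\mathbf v_1)+\tau\xi_1-G(\mathbf 0)-\tau\xi_0|\le2\eta\}\le\delta. \tag{1}
$$
*Then the level error at radius $r$ is at most $t+2\sqrt\delta$.*

In our applications, the first term of (1) accounts for the boundary and the second for near ties.

### 4.2 Asymptotic Exactness of the Test

We first use the setting of Wi et al. (2026), with $e_i=\Phi(\mathbf s_i)$ and the increasing-domain design of Lahiri (2003).

**Assumption 1.** (a) $\mathcal W^0$ is a bounded Borel set of positive area. The set of points within distance $u$ of its boundary has area $O(u)$ as $u\to0$. Moreover, $n/\lambda_n^2\to C_1\in(0,\infty)$.

(b) The points $\mathbf s_i/\lambda_n$ are independent, with a fixed bounded density $p$ on $\mathcal W^0$.

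**Assumption 2.** The fields $\Phi$ and $\Psi$ are stationary and continuous in probability. The two fields and the locations are mutually independent. Both $\mathbb E\|\varphi(\Phi(\mathbf 0))\|^2$ and $\mathbb E\|\varphi(\Psi(\mathbf 0))\|^2$ are finite.

**Assumption 3.** The field $\Phi$ is ergodic, $\Psi$ is weakly mixing, and neither is constant.

Assumption 2 asks for second moments for the sample covariance and first moments for the distance covariance. Weak mixing means that absolute covariances of square-integrable functions of the field tend to zero in Cesàro mean. It involves no rate and is used only to exclude ties. It holds for every Gaussian field whose covariance tends to zero, including the squared exponential model, which is not strongly mixing.

Let $C_\Phi(\mathbf h)$ be the expected inner product of the centered versions of $\varphi(\Phi(\mathbf 0))$ and $\varphi(\Phi(\mathbf h))$, and define $C_\Psi$ likewise. For the sample covariance, these are the ordinary autocovariances. Put
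$$
V_n=1+\int_{\|\mathbf h\|\le\operatorname{diam}\mathcal W^n}|C_\Phi(\mathbf h)\,C_\Psi(\mathbf h)|\,d\mathbf h .
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Use either statistic and either correction, with $\tau=0$. For every $t\in(0,1)$ there is a constant $C_t$, not depending on $n$, such that for all large $n$,*
$$
\mu\{r\in[1,\lambda_n]:\Delta_n(r)>t\}\le C_t\log(2V_n). \tag{2}
$$
*In particular, if $V_n=n^{o(1)}$, the test is asymptotically exact at almost every radius.*

*If $\tau=\tau_n>0$, Assumption 3 can be dropped, and (2) holds with $V_n/\tau_n$ in place of $V_n$.*

If one covariance is integrable, then $V_n$ is bounded whatever the other is. The exceptional radii then have bounded logarithmic length, out of a total of $\log\lambda_n$. Both fields may also have long memory: covariances of order $\|\mathbf h\|^{-a}$ and $\|\mathbf h\|^{-b}$ with $a+b\ge2$ give $V_n=O(\log n)$.

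When a central limit theorem is available at fixed shifts, the exceptional radii disappear.

**Proposition 1.** *Use the sample covariance with the variance correction and $\tau=0$. Suppose that Assumptions 1 and 2 hold and that $V_n$ is bounded. Suppose that, for each fixed $\mathbf v$ outside some disc, $\sqrt n\,(T(\mathbf 0),T(\mathbf v))$ has a centered normal limit with common variance $\sigma^2>0$, and that the limiting correlation tends to zero as $\|\mathbf v\|\to\infty$. Then $\Delta_n(r_n)\to0$ whenever $r_n\to\infty$ and $r_n=o(\lambda_n)$.*

For nonconstant fields, Theorem 2 of Wi et al. (2026) supplies this limit, with zero correlation, under their hypotheses. Their statistic is uncentered, but centering changes it by only $O_p(1/n)$ when the covariances have compact support.

### 4.3 Fitted Residuals

We now drop every distributional assumption on the residuals and the design.

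**Theorem 3.** *Suppose that Assumption 1(a) holds and that $\Psi$ is stationary, with $|C_\Psi(\mathbf h)|\le C(1+\|\mathbf h\|)^{-2}$. Let $q>2$ and $L_n\ge\log n$. Use either statistic with the variance correction and $\tau=1/L_n$. Consider nonrandom locations and residuals such that*
$$
\text{each unit square contains at most }L_n\text{ locations},\qquad \frac1n\sum_{i=1}^n|e_i|^q\le L_n. \tag{3}
$$
*For every $t\in(0,1)$ there is $C_t$ such that, for all large $n$ and uniformly over (3),*
$$
\mu\{r\in[1,\lambda_n]:\Delta_n(r)>t\}\le C_t\log L_n .
$$
*Consequently, let the locations and residuals be random, independent of $\Psi$, and satisfy (3) with probability tending to one. If $L_n=n^{o(1)}$, the test is asymptotically exact at almost every radius.*

Suppose that $x_{d+1}$ is independent of $(y,\mathbf z)$ and the locations. Then Theorem 3 applies to any regression of $y$ on $\mathbf z$ and the coordinates, whether or not it is consistent. The errors may be nonstationary and arbitrarily dependent. Condition (3) can be checked from the data. Its first part holds with probability tending to one under Assumption 1, by the binomial tail bound.

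If $x_{d+1}$ depends on $\mathbf z$, we also regress it on $\mathbf z$. The product-rate condition below follows the idea of Shah and Peters (2020).

**Corollary 1.** *Let $y=f(\mathbf z)+\epsilon$ and $x_{d+1}=g(\mathbf z)+\Psi$, where the locations, $\mathbf z$, $\epsilon$ and $\Psi$ are mutually independent. Let the window, $\Psi$ and $\tau$ be as in Theorem 3, with $L_n=n^{o(1)}$. Let $\epsilon$ be centered, with $|\operatorname{Cov}(\epsilon(\mathbf s),\epsilon(\mathbf s'))|\le C(1+\|\mathbf s-\mathbf s'\|)^{-2}$. Fit $\widehat f$ without using $x_{d+1}$, and fit $\widehat g$ without using $y$. Suppose that, with probability tending to one, (3) holds and*
$$
\frac1n\sum_i(\widehat f-f)^2(\mathbf z(\mathbf s_i))\le n^{-2a},\qquad \sup_{\mathbf s\in\mathcal W^n}|\widehat g-g|(\mathbf z(\mathbf s))\le n^{-b},
$$
*where $a,b>0$ and $a+b>1/2$. Then the variance-corrected sample covariance test that shifts $x_{d+1}-\widehat g(\mathbf z)$ is asymptotically exact at almost every radius.*

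### 4.4 Sharpness

**Theorem 4.** *Suppose that Assumption 1 holds. Use the sample covariance with the variance correction and $\tau=0$. Let $\rho_n\ge1$ and $1\le m_n\uparrow\infty$, with $m_n/\sqrt n$ nonincreasing and $\rho_nm_n^3\le\lambda_n$ for large $n$. There are Gaussian fields satisfying Assumptions 2 and 3, with $V_n=O(m_n^2)$, and a subsequence along which the following hold.*

*(a) For every $K$ and all radii $r_n\in[\rho_n,\rho_nm_n^{1/2}]$, the law of $R$ tends to $\operatorname{Bin}(K,1/2)$.*

*(b) For $r_n=2\pi\rho_nm_n^{3/4}$, there are $K$ and $\alpha$, with $\alpha(K+1)$ an integer, for which the upper-tail test has limiting size above $1.5\alpha$.*

*(c) If $\rho_n=1$ and $m_n=n^\nu$ with $0<\nu<1/6$, then under Algorithm 1 the law of $R$ tends to*
$$
\tfrac{3\nu}2\operatorname{Bin}(K,1/2)+\big(1-\tfrac{3\nu}2\big)\operatorname{Unif}\{0,\dots,K\}.
$$

Part (a) with $K=2$ gives a level error above $1/13$ on a set of logarithmic length $\frac12\log m_n$, so the order of (2) is optimal. Since $m_n$ may grow arbitrarily slowly, every prescribed sequence $1\le r_n=o(\lambda_n)$ fails for some pair of fields with $V_n=n^{o(1)}$. Part (b) shows that exceptional radii can make the test liberal. Part (c) shows that $n^{o(1)}$ cannot be replaced by any positive power of $n$.

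## 5 Discussion

Asymptotic exactness of the random shift test needs neither strong mixing nor compactly supported covariances. Once the radius is drawn at random and ties are excluded, subpolynomial growth of $V_n$ suffices, and polynomial growth does not.

The results have limits. The exceptional fraction of radii decreases only logarithmically in $n$, and radii comparable with the window are not covered. Theorem 3 uses tie-breaking noise, which should be small relative to the spread of the statistics if power is to be retained. We have not studied power or finite-sample performance. The case in which the covariate must be interpolated from the sampling locations also remains open.

## Appendix A. Proofs of the Main Theoretical Results

### A.1 Proof of Theorem 1

Write $\mathrm{TV}$ for total variation distance and $H$ for Shannon entropy. Let $\widetilde G=\eta\lfloor G/\eta\rfloor$. Given $G$, let $P_A$ be the law of $\widetilde G$ at a uniform point of a square $A$, and let $Q_{\mathbf u}$ be the law of $\widetilde G(\mathbf u+\mathbf v_1)$.

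*Step 1: the exceptional set.* Put $h(\ell)=\mathbb EH(P_{[0,\ell)^2})$. The weights $(1+|j|)^{-2}/3$, $j\in\mathbb Z$, sum to less than one. Concavity of entropy and Gibbs' inequality therefore give
$$
0\le h(\ell)\le H(\widetilde G(\mathbf 0))\le\log3+2\Lambda\le4\Lambda .
$$
Let $m$ be the least integer with $2^m\ge20/t^2$. Tile the plane by squares of side $\ell=2^{-m}r$, so that $S=[0,2^mr)^2$ consists of $16^m$ tiles.

The law $P_S$ is the mean of $P_A$ over these tiles. Hence the mean Kullback–Leibler divergence of $P_A$ from $P_S$ equals $H(P_S)$ minus the mean of $H(P_A)$. By stationarity, its expectation is
$$
D(r)=h(2^mr)-h(2^{-m}r)\ge0.
$$
Pinsker's and Jensen's inequalities yield
$$
16^{-m}\sum_{A\subset S}\mathbb E\,\mathrm{TV}(P_A,P_S)\le\sqrt{D(r)/2}. \tag{4}
$$
The sum $\sum_{j\in\mathbb Z}D(4^{mj}r)$ telescopes and is at most $4\Lambda$. Integrating it over $[1,4^m]$ against $\mu$ gives $\int D\,d\mu\le8\Lambda\log(40/t^2)$. By Markov's inequality, $E=\{D>t^4/8\}$ has the stated length.

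*Step 2: discs and squares.* Replace the density of $\mathbf u+\mathbf v_1$ by its mean on each tile. This changes it by at most $1/(\pi r^2)$, and only within an annulus of area $4\sqrt2\pi r\ell$. Thus, for any law $P$ and any tile side $\ell\le r/2$,
$$
\mathrm{TV}(Q_{\mathbf u},P)\le\frac{3\ell}r+\sum_A\mathbb P(\mathbf u+\mathbf v_1\in A)\,\mathrm{TV}(P_A,P). \tag{5}
$$
Let $\mathbf U$ be uniform on $S$ and independent of everything else. Then $\mathbb P(\mathbf U+\mathbf v_1\in A)\le16^{-m}$ and $\mathbb P(\mathbf U+\mathbf v_1\notin S)\le2\cdot2^{-m}$. For $r\notin E$, (4) and (5) give
$$
\beta:=\mathbb E\,\mathrm{TV}(Q_{\mathbf U},P_S)\le5\cdot2^{-m}+\sqrt{D(r)/2}\le t^2/2 .
$$

*Step 3: ranks.* Define $R_1$ like $R$, using the values $\widetilde G(\mathbf v_k)+\tau\xi_k$ and breaking ties with independent uniform variables. The comparison of indices $k$ and $0$ is the same in $R$ and $R_1$, unless an approximation error exceeds $\eta$ or there is a near tie as in (1). Hence $\mathbb E|R-R_1|\le2K\delta$.

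By stationarity, replacing each $\mathbf v_k$ by $\mathbf U+\mathbf v_k$ leaves the law of $R_1$ unchanged. Given $(G,\mathbf U)$, the values $\widetilde G(\mathbf U+\mathbf v_k)$, $k\ge1$, are independent with law $Q_{\mathbf U}$. Couple them maximally with independent draws from $P_S$.

Given $G$ alone, these draws and $\widetilde G(\mathbf U)$ are independent with law $P_S$. The rank computed from them, with the same noise and tie-breaking, is therefore uniform. Each coupling fails with probability $\beta$. It follows that the distribution functions $F$ of $R$ and $F_0$ of the uniform law satisfy
$$
\sum_{j\in\mathbb Z}|F(j)-F_0(j)|\le K(2\delta+\beta).
$$
If $F(j)-F_0(j)=x>0$, monotonicity gives $F(j+i)-F_0(j+i)\ge x-i/(K+1)$ for all $i\ge0$. The sum is then at least $(K+1)x^2/2$. A negative difference is treated in the same way, using $j-i$. Thus the level error is at most
$$
\sqrt{4\delta+2\beta}\le2\sqrt\delta+t. \tag{6}
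$$
∎

### A.2 Proof of Theorem 2

Below, $\lesssim$ hides constants that do not depend on $n$, $r$ or $K$, and $\theta=r/\lambda_n$.

Let $G(\mathbf v)$ be $\sqrt n$ times the statistic computed from all $n$ pairs $(e_i,\Psi(\mathbf s_i-\mathbf v))$, including those outside the window. Since $\Psi$ is stationary and independent of the locations and residuals, $G$ is stationary. Take $c=-\sqrt n\,\overline T$ for the sample covariance and $c=0$ for the distance covariance. The approximation error in (1) is then
$$
\mathcal E_k=\{\sqrt n\,T_k-G(\mathbf v_k)\}+\big(\sqrt{n_k/n}-1\big)(\sqrt n\,T_k+c). \tag{7}
$$

**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb E|G(\mathbf 0)|\lesssim\sqrt{V_n}$. If $B\ge1$, $B\theta\le1/2$ and $\eta>0$, then*
$$
\mathbb P(|\mathcal E_k|>\eta)\lesssim B^{-1}+\eta^{-1}\sqrt{BV_n\theta}.
$$
*The same bound holds for $\sqrt n\,T(\mathbf v)-G(\mathbf v)$ when $\|\mathbf v\|\le r$. The constants do not depend on $B$ or $\eta$, and depend on the fields only through an upper bound on $C_\Phi(\mathbf 0)$ and $C_\Psi(\mathbf 0)$.*

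*Proof.* Fix $\mathbf v$. Let $a_i$ and $b_i$ be $\varphi(e_i)$ and $\varphi(\Psi(\mathbf s_i-\mathbf v))$ minus their expectations. This centering does not change $M_I$. For index sets $I$ and $J$, write $a_I=\sum_{i\in I}a_i$, define $b_I$ likewise, and put
$$
X_I=n^{-1/2}\Big\|\sum_{i\in I}a_i\otimes b_i\Big\|,\qquad Y_{I,J}=n^{-3/2}\|a_I\|\,\|b_J\| .
$$
Let $N=\{1,\dots,n\}$, let $I$ be the indices kept by the variance correction, and let $J=N\setminus I$. Then
$$
M_N-M_I=\frac1n\sum_Ja_i\otimes b_i-\frac{|J|}{n|I|}\sum_Ia_i\otimes b_i-\frac{a_J\otimes b_N+a_I\otimes b_J}{n^2}+\Big(\frac1{|I|^2}-\frac1{n^2}\Big)a_I\otimes b_I .
$$
For both statistics, $|G(\mathbf v)|\lesssim X_N+Y_{N,N}$. If $|J|\le n/2$, the identity also gives
$$
|\sqrt n\,T(\mathbf v)-G(\mathbf v)|\lesssim X_J+Y_{J,N}+Y_{I,J}+\frac{|J|}n(X_I+Y_{I,I}). \tag{8}
$$

Identify a Borel set $D\subset\mathcal W^n$ with $\{i:\mathbf s_i\in D\}$, and put $\theta_D=\operatorname{area}(D)/n$. We claim that, for every shift,
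$$
\mathbb EX_D^2\lesssim\theta_DV_n,\qquad \mathbb EY_{D,D'}\lesssim\sqrt{\theta_D\theta_{D'}V_n}. \tag{9}
$$
The first bound follows by expanding the square, since $\mathbf s_i$ has density $O(1/n)$.

For the second, let $F_\Phi$ and $F_\Psi$ be the spectral measures of $C_\Phi$ and $C_\Psi$. Put $\ell=\frac12\operatorname{diam}\mathcal W^n$, and let $\kappa_\Phi$ and $\kappa_\Psi$ be the suprema of their masses over axis-parallel squares of side $1/\ell$. The kernel
$$
(1-|h^{(1)}|/\ell)_+\,(1-|h^{(2)}|/\ell)_+
$$
has a nonnegative Fourier transform, which is at least a constant times $\ell^2$ on $[-1/\ell,1/\ell]^2$. Integrating the modulations of this kernel against $C_\Phi C_\Psi$ shows that $F_\Phi*F_\Psi$ has mass $\lesssim V_n/n$ on every square of side $2/\ell$. Hence $\kappa_\Phi\kappa_\Psi\lesssim V_n/n$.

Let $w$ be the density of $\mathbf s_1$ multiplied by $1_D$, so that $\|w\|_2^2\lesssim\theta_D/n$. Choose a smooth, compactly supported $\chi$ equal to one on $\mathcal W^0$. Since $w=w\,\chi(\cdot/\lambda_n)$, the Cauchy–Schwarz inequality gives, for the Fourier transforms,
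$$
|\widehat w|^2\lesssim|\widehat w|^2*\lambda_n^2|\widehat\chi(\lambda_n\,\cdot)| .
$$
By the rapid decay of $\widehat\chi$ and Plancherel's theorem,
$$
\int|\widehat w|^2dF_\Phi\lesssim\lambda_n^2\kappa_\Phi\|w\|_2^2\lesssim\kappa_\Phi\theta_D .
$$
Therefore $\mathbb E\|a_D\|^2\lesssim n\theta_D(1+n\kappa_\Phi)$, and similarly for $b_{D'}$. Since $\kappa_\Phi$ and $\kappa_\Psi$ are bounded, $(1+n\kappa_\Phi)(1+n\kappa_\Psi)\lesssim nV_n$. The Cauchy–Schwarz inequality now proves (9).

Every discarded location lies within distance $r$ of the boundary, in a region of area $\lesssim n\theta$. Let $\mathcal A$ be the event that this region contains at most $Bn\theta$ locations. Then $\mathbb P(\mathcal A^c)\lesssim1/B$, and (8) and (9) give
$$
\mathbb E\,1_{\mathcal A}|\sqrt n\,T(\mathbf v)-G(\mathbf v)|\lesssim\sqrt{BV_n\theta}.
$$
Under the torus correction, the wrapped locations fill at most four rectangles $D$ in this region. On each, $\mathbf v$ is replaced by another fixed shift. The difference is then bounded by terms $X_D$ and $Y_{N,D}$ for these shifts and for $\mathbf v$, so the same estimate holds.

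In particular, $\mathbb E\,1_{\mathcal A}|\sqrt n\,T_k+c|\lesssim\sqrt{V_n}$. On $\mathcal A$ we also have $|\sqrt{n_k/n}-1|\le B\theta$. Equation (7) and Markov's inequality finish the proof. ∎

**Lemma 2.** *Under Assumptions 1–3,*
$$
\lim_{u\to0}\ \limsup_{n,r\to\infty}\ \mathbb P\{|G(\mathbf v_1)-G(\mathbf 0)|\le u/\sqrt{V_n}\}=0 .
$$

*Proof.* Let $n,r\to\infty$ along any sequence. Our bounds will not depend on the sequence. Put $\mathcal G=\sigma(\Phi,\Psi,\mathbf v_1)$. We use the randomness of the locations given $\mathcal G$.

For bounded measurable $f_1,f_2,f_3$, consider the stationary field
$$
F(\mathbf s)=f_1(\Phi(\mathbf s))\,f_2(\Psi(\mathbf s))\,f_3(\Psi(\mathbf s-\mathbf v_1)).
$$
Let $m$ be the product of the means of the three factors, and let $k_1,k_2,k_3$ be their uncentered second-moment functions. The mean ergodic theorem for $\Psi$ over discs gives $\mathbb EF(\mathbf 0)\to m$ and, for each $\mathbf h$,
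$$
\mathbb EF(\mathbf 0)F(\mathbf h)\to k_1(\mathbf h)k_2(\mathbf h)k_3(\mathbf h).
$$
By Assumption 3, $k_1$ tends to its squared mean in Cesàro mean, and $k_2,k_3$ do so in absolute Cesàro mean. Hence the average $F_\ell$ of $F$ over $[0,\ell]^2$ satisfies $\lim_{\ell\to\infty}\lim_{n,r}\mathbb E(F_\ell-m)^2=0$.

For fixed $\ell$, replacing $F$ by its moving average changes $\int F(\lambda_n\mathbf u)p(\mathbf u)\,d\mathbf u$ by $o(1)$, because translation is continuous in $L^1$. By Minkowski's inequality, this integral tends to $m$ in $L^2$. Thus the law of $(\Phi(\mathbf s_1),\Psi(\mathbf s_1),\Psi(\mathbf s_1-\mathbf v_1))$ given $\mathcal G$ converges weakly, in probability, to the product of the marginals.

Now let $a_i,b_i,b_i'$ be the images under $\varphi$ of these three variables at $\mathbf s_i$, centered at their conditional means given $\mathcal G$. The vectors $U_i=(a_i\otimes b_i,\,a_i\otimes b_i')$ are conditionally independent and identically distributed. Before centering, the three images and the two tensor products each have a fixed square-integrable law. By uniform integrability, the conditional law of $U_1$ therefore converges in probability in the quadratic Wasserstein distance. Its limit has covariance operator $\Gamma\oplus\Gamma$, and $\Gamma\ne0$ because the fields are not constant.

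The Wasserstein distance between centered, normalized sums of independent copies is at most that between the summands. The central limit theorem for independent, identically distributed, square-integrable Hilbert space vectors thus shows that
$$
S=n^{-1/2}\sum_i\{U_i-\mathbb E(U_i\mid\mathcal G)\}
$$
converges conditionally, in probability, to $\mathcal N(0,\Gamma\oplus\Gamma)$. The pair formed by $\sqrt n\,M_N$ at the shifts $\mathbf 0$ and $\mathbf v_1$ equals $d_n+S+O_p(n^{-1/2})$, where $d_n=\sqrt n\,\mathbb E(U_1\mid\mathcal G)$.

For the sample covariance, $G(\mathbf v_1)-G(\mathbf 0)$ is therefore a $\mathcal G$-measurable term plus a term with conditional limit $\mathcal N(0,2\Gamma)$. Since $V_n\ge1$, the upper limit in the lemma is $O(u)$.

For the distance covariance, let $Q(x,x')=\|x\|^2-\|x'\|^2$, with associated bilinear form $\mathcal B$. Weak mixing gives $V_n=o(n)$, and Lemma 1 gives $\|d_n+S\|=O_p(\sqrt{V_n})$. Hence
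$$
G(\mathbf 0)^2-G(\mathbf v_1)^2=4Q(d_n+S)+o_p(1).
$$
We remove $d_n$ by decoupling, as in Costello, Tao and Vu (2006). Split the sum into halves, $S=S_1+S_2$, and take conditionally independent copies $S_1',S_2'$. By two applications of the Cauchy–Schwarz inequality, the fourth power of the conditional probability of $|Q(d_n+S_1+S_2)|\le x$ is at most the probability that this holds for all four choices of copies. Taking the alternating sum of the four quadratic forms gives
$$
\mathbb P\{|Q(d_n+S)|\le x\mid\mathcal G\}^4\le\mathbb P\{|\mathcal B(S_1-S_1',S_2-S_2')|\le2x\mid\mathcal G\}.
$$
The two arguments of $\mathcal B$ converge to independent $\mathcal N(0,\Gamma\oplus\Gamma)$ vectors. Given one of them, the limiting form is normal with almost surely positive variance, so it has no atom at zero. Finally, the probability in the lemma is at most
$$
\mathbb P\{G(\mathbf 0)+G(\mathbf v_1)>\sqrt{V_n/u}\}+\mathbb P\{|G(\mathbf 0)^2-G(\mathbf v_1)^2|\le\sqrt u\}.
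$$
The first term is $O(\sqrt u)$ by Lemma 1. The upper limit of the second tends to zero with $u$, by the preceding bound. ∎

*Completion of the proof.* Put $\delta=t^2/16$ and $\eta=u/(2\sqrt{V_n})$. By Lemma 2, we can choose $u\in(0,1)$ and $r_0$ so that the second term of (1) is at most $\delta/2$ for $r\ge r_0$ and large $n$. By Lemma 1, we can choose $B$ and then $c_0>0$ so that the first term is at most $\delta/2$ for $r\le c_0\lambda_n/V_n^2$. Jensen's inequality gives $\Lambda\le\log(2+CV_n/u)$.

Theorem 1, with $t/2$ in place of $t$, shows that the set in (2) lies in
$$
[1,r_0]\ \cup\ E\ \cup\ [c_0\lambda_n/V_n^2,\lambda_n].
$$
This proves (2), and hence
$$
\int_0^1\Delta_n(\lambda_n^\gamma)\,d\gamma\le t+\frac{C_t\log(2V_n)}{\log\lambda_n}.
$$
If $V_n=n^{o(1)}$, let $n\to\infty$ and then $t\to0$.

If $\tau>0$, take $\eta=u\tau$ instead. The noise alone makes the second term of (1) at most $2u$, so Lemma 2 is not needed. The first term is small for $r\le c_0\tau^2\lambda_n/V_n$, and the rest is unchanged. ∎

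### A.3 Proof of Proposition 1

By Lemma 1, $(G(\mathbf 0),G(\mathbf v))$ has the assumed normal limit. Fix $\eta$, and let $\pi_n$ be the law of $\widetilde G(\mathbf 0)$. For each $x\in\eta\mathbb Z$ and each large $\mathbf v$, the covariance of $1\{\widetilde G(\mathbf 0)=x\}$ and $1\{\widetilde G(\mathbf v)=x\}$ converges. Its limit vanishes as $\|\mathbf v\|\to\infty$. Bounded convergence and tightness of $(\pi_n)$ give
$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb E\,\mathrm{TV}(P_{[0,\ell)^2},\pi_n)=0 .
$$
Since $r_n\to\infty$, (5) yields $\beta_n:=\mathbb E\,\mathrm{TV}(Q_{\mathbf 0},\pi_n)\to0$.

Repeat Step 3 of Section A.1 with $\mathbf U=\mathbf 0$, coupling the replicates to draws from $\pi_n$ that are independent of $G$. These draws are exchangeable with $\widetilde G(\mathbf 0)$, so $\Delta_n(r_n)\le\sqrt{4\delta+2\beta_n}$ as in (6).

The first term of (1) tends to zero by Lemma 1. By the coupling, the second is at most $\beta_n+(\pi_n\otimes\pi_n)\{|x-x'|\le3\eta\}$, whose upper limit is $O(\eta/\sigma)$. Let $\eta\to0$. ∎

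### A.4 Proofs of Theorem 3 and Corollary 1

Write $L=L_n$ and $\kappa=1/2-1/q$. Use the notation of Lemma 1, now with the nonrandom vectors $a_i=\varphi(e_i)$. They satisfy $n^{-1}\sum_i\|a_i\|^q\le2L$.

By (3), the absolute row sums of the matrix $(C_\Psi(\mathbf s_i-\mathbf s_j))$ are $\lesssim L\log n\le L^2$. Its operator norm obeys the same bound. For any index sets $I$ and $J$, it follows that
$$
\mathbb EX_I^2\lesssim\frac{L^2}n\sum_{i\in I}\|a_i\|^2,\qquad \mathbb EY_{I,J}^2\lesssim L^3\,\frac{|I|\,|J|}{n^2}.
$$
For $1\le r\le\lambda_n$, the discarded set $J$ satisfies $|J|/n\lesssim L\theta$, by (3) and Assumption 1(a). Hölder's inequality gives $n^{-1}\sum_J\|a_i\|^2\lesssim L\theta^{2\kappa}$. When $L\theta$ is below a small constant, (7) and (8) therefore yield
$$
\mathbb E|G(\mathbf 0)|\lesssim L^{3/2},\qquad \mathbb E|\mathcal E_k|\lesssim L^2\theta^\kappa .
$$
Take $\eta=u/L$. The left side of (1) is at most $CL^3\theta^\kappa/u+2u$. For suitable $u$ and $c_0$, this is below $t^2/16$ whenever $\theta\le c_0L^{-3/\kappa}$. Also, $\Lambda\le\log(2+CL^{5/2}/u)$. Theorem 1 gives the stated bound, and the final assertion follows by conditioning on the locations and residuals. ∎

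For Corollary 1, let $\mathcal F$ be generated by the locations, $\mathbf z$ and $\epsilon$. The residuals are $\mathcal F$-measurable, and $\Psi$ is independent of $\mathcal F$. Shifting $x_{d+1}-\widehat g(\mathbf z)$ instead of $\Psi$ adds to $T_k$ the term
$$
P_k=\frac1{n_k-1}\sum_i\{\epsilon(\mathbf s_i)+(f-\widehat f)(\mathbf z(\mathbf s_i))\}(d_i-\overline d),
\qquad d_i=(g-\widehat g)(\mathbf z(\mathbf s_i-\mathbf v_k)),
$$
where the sum and the mean run over the retained locations.

Fix $\gamma<1$ and let $r=\lambda_n^\gamma$. Under (3), all $n_k$ exceed $n/2$ for large $n$. The field $\epsilon$ is independent of the locations, the shifts and the $d_i$, and its covariance matrix has norm $\lesssim L^2$. Use this for the part of $P_k$ involving $\epsilon$, and use the Cauchy–Schwarz inequality for the other part. If $\mathcal A$ is the event on which the assumed bounds hold, then
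$$
\mathbb E\,1_{\mathcal A}\sqrt n\,|P_k|\lesssim Ln^{-b}+n^{1/2-a-b}=o(1/L).
$$
Each $Z_k$ changes by at most $\sqrt n\,\{|P_k|+(K+1)^{-1}\sum_l|P_l|\}$. Given $\mathcal F$, the probability that this exceeds $\eta/2$ is at most
$$
\mathbb P(\mathcal A^c\mid\mathcal F)+4\eta^{-1}\,\mathbb E\{1_{\mathcal A}\sqrt n\,(|P_0|+|P_1|)\mid\mathcal F\}.
$$
This bound does not depend on $k$ or $K$, and it tends to zero in mean. Repeat the proof of Theorem 3 given $\mathcal F$, allowing $\eta/2$ for each of the two errors. Integration over $\mathcal F$ and $\gamma$ proves the corollary. ∎

### A.5 Proof of Theorem 4

*Construction.* We choose an increasing sequence of sample sizes $n(j)$, and abbreviate the values of $\lambda_n,\rho_n,m_n$ at $n(j)$ to $\lambda_j,\rho_j,m_j$. Put
$$
b_0=1,\qquad b_j=2^j\lambda_j,\qquad \ell_j=\rho_jm_j^{3/4},\qquad w_j=m_j/b_j .
$$
Take each $n(j)$ so large that $\rho_jm_j^3\le\lambda_j$ and $m_j^{1/8}\ge2^jb_{j-1}$. Then $m_j\ge2m_{j-1}$, $w_j\le2^{-j}b_{j-1}^{-2}$ and $\lambda_j\ge\lambda_{j-1}^8$. In particular, $2^j=\lambda_j^{o(1)}$.

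Let $A_j$ and $A_j'$, $j\ge1$, be complex fields whose real and imaginary parts are all independent centered Gaussian fields with covariance $e^{-\|\mathbf h\|^2}$. With $s^{(1)}$ denoting the first coordinate, define
$$
\Phi_j(\mathbf s)=\operatorname{Re}\{A_j(\mathbf s/b_j)\,e^{\mathrm is^{(1)}/\ell_j}\},\qquad \Phi=\sum_j\sqrt{w_j}\,\Phi_j .
$$
Define $\Psi_j$ and $\Psi$ in the same way from $A_j'$. Both fields are stationary and Gaussian, with covariance
$$
C(\mathbf h)=\sum_jw_j\,e^{-\|\mathbf h\|^2/b_j^2}\cos(h^{(1)}/\ell_j).
$$
This function is continuous and tends to zero, so Assumptions 2 and 3 hold. Minkowski's inequality and the monotonicity conditions on $m_n$ give
$$
\sqrt{V_n}\lesssim1+\sum_jw_j\min(b_j,\lambda_n)\lesssim1+\sum_{n(j)\le n}m_j+\sum_{n(j)>n}2^{-j}m_n\lesssim m_n .
$$

*Expansion.* Let $n=n(j)$ with $j\to\infty$, and suppose that $r\ge\rho_j$ and $4^jr/\lambda_j\to0$. Put $\omega=r/\ell_j$ and $\zeta_k=v_k^{(1)}/r$. Let $W_j=\overline{A_j(\mathbf 0)}A_j'(\mathbf 0)$, which has a fixed rotation-invariant law and is almost surely nonzero. We claim that
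$$
\frac{Z_k-Z_0}{w_j\sqrt n}=\tfrac12\operatorname{Re}\{W_j(e^{-\mathrm i\omega\zeta_k}-1)\}+o_p(1\wedge\omega). \tag{10}
$$
The relevant scale for $Z_k-Z_0$ is
$$
w_j\sqrt n\,(1\wedge\omega)\asymp2^{-j}m_j(1\wedge\omega)\ge m_j^{1/8}b_{j-1}.
$$
By Lemma 1, replacing $Z_k-Z_0$ by $G(\mathbf v_k)-G(\mathbf 0)$ costs $O_p(m_j\sqrt{r/\lambda_j})$. This is $O_p(m_j^{-1/8})$ if $\omega\le1$, and $o_p(2^{-j}m_j)$ otherwise. It is negligible in both cases.

Next, split each field into its $j$th component and the rest. The covariance of the rest has absolute integral
$$
\lesssim b_{j-1}^2+\lambda_j^2\sum_{i>j}w_i\lesssim b_{j-1}^2
$$
over the lags in the window. By bilinearity and Lemma 1, the three terms of $G$ involving the rest are $O_p(b_{j-1})$, which is also negligible.

It remains to treat the sample covariance of $\Phi_j$ and $\Psi_j(\cdot-\mathbf v_k)-\Psi_j$. Uniformly on the window, with errors measured in $L^2$,
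$$
\Phi_j(\mathbf s)=\operatorname{Re}\{A_j(\mathbf 0)e^{\mathrm is^{(1)}/\ell_j}\}+O(2^{-j}),
$$
$$
\Psi_j(\mathbf s-\mathbf v_k)-\Psi_j(\mathbf s)=\operatorname{Re}\{A_j'(\mathbf 0)e^{\mathrm is^{(1)}/\ell_j}(e^{-\mathrm i\omega\zeta_k}-1)\}+O\big(2^{-j}(1\wedge\omega)\big).
$$
Since $\lambda_j/\ell_j\to\infty$, the sample means of $e^{\mathrm is_i^{(1)}/\ell_j}$ and $e^{2\mathrm is_i^{(1)}/\ell_j}$ tend to zero in probability, by the Riemann–Lebesgue lemma and Chebyshev's inequality. Multiplying the two expansions and averaging proves (10).

*Part (a).* Here $\omega\to0$. After division by $\omega$, the right side of (10) is $\frac12\zeta_k\operatorname{Im}W_j+o_p(1)$. The limiting signs are independent and symmetric, which gives the binomial law.

*Part (b).* Here $\omega=2\pi$. Let $\Theta$ be uniform on $(-\pi,\pi)$. By (10), the limit of $R$ is $\operatorname{Bin}(K,g(\Theta))$ given $\Theta$, where
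$$
g(\vartheta)=\mathbb P\{\cos(\vartheta-2\pi\zeta_1)\ge\cos\vartheta\}=\mathbb P\{\zeta_1\in[0,|\vartheta|/\pi]+\mathbb Z\}.
$$
The density of $\zeta_1$ is $(2/\pi)\sqrt{1-x^2}$, so $g(\vartheta)=2|\vartheta|/\pi^2+O(|\vartheta|^{3/2})$. Hence $\mathbb P\{g(\Theta)<\alpha\}\sim\pi\alpha/2$ as $\alpha\to0$. Choose a small rational $\alpha$, and then a large $K$ with $\alpha(K+1)$ an integer. Since $\pi/2>1.5$, the law of large numbers gives the claim.

*Part (c).* Here $\ell_j=\lambda_j^{3\nu/2+o(1)}$, and (10) applies to $r=\lambda_j^\gamma$ for each $\gamma\in(0,1)$. If $\gamma<3\nu/2$, then $\omega\to0$ and the limit is binomial. If $\gamma>3\nu/2$, then $\omega\to\infty$, and the phases $\omega\zeta_k$ modulo $2\pi$ become independent and uniform. Thus $\cos\Theta$ and the variables $\cos(\Theta-\omega\zeta_k)$ become independent with a common continuous law, and the limiting rank is uniform. Integrating over $\gamma$ proves (c). ∎
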